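# Counting the Modes of Wave-Informed Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wave-informed matrix factorization writes a space–time signal as a sum of modes that nearly satisfy the Helmholtz equation, and it lets the data decide how many modes to use. Its regularizer is designed to make this number the rank of the fitted signal. Here we determine how far the two can differ. For every data matrix, the optimal modes are unique up to rotations among modes of equal wavenumber. If $\gamma$ is the weight of the wave penalty, the largest possible number of surplus modes per unit of rank is, up to absolute constants,

$$\exp\Big(\pi\sqrt\gamma-\frac{\pi}{4\sqrt\gamma}\Big)\qquad\text{for all }\gamma>0 .$$

On a grid of $n$ points, the largest number of modes at rank $r$ is $\min\{n,\,re^{\pi\sqrt\gamma}\}$ up to logarithmic factors. The number of modes can reach twice the rank exactly when $\gamma>1/12$. The exponential growth comes from a link between the optimality conditions and the Bethe equations of the Heisenberg chain.

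---

Physics-informed representation learning aims for components that can be read as physical objects. In modal analysis, each learned component is interpreted as a vibration mode, and their number as the order of the system. This reading requires that the data determine the components, and that their number reflects the complexity of the signal.

Tetali, Harley and Haeffele [1, 2] introduced a factorization of this kind for wave data. Using the theory of structured matrix factorization [3, 4], they gave an algorithm that adds modes until a certificate of global optimality holds. Their objective contains the Frobenius penalties associated with the nuclear norm, which are included so that the number of modes will be the rank of the product. Without the wave penalty this is what happens, since the problem is solved by a singular value decomposition. With the wave penalty, splitting one component into several narrow-band pieces can lower the cost. How many pieces can there be?

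**Paper Contributions and Related Work.** We answer this question with matching upper and lower bounds. In [1, 2] each mode is interpreted as the output of a filter of bandwidth $1/\sqrt\gamma$ in a band of length 4. This suggests about $\sqrt\gamma$ modes per unit of rank, but the true worst case is exponential in $\sqrt\gamma$.

For $n\times T$ data, the general framework of [3, 4] gives a bound of order $nT$ through Carathéodory's theorem. The best bound that we can extract from the literature is $n$. The wave penalty is a variance, and Yu [6], proving a conjecture of Tóth and Petz [5], found the decomposition of a fixed positive semidefinite matrix with least total variance. It has linearly independent terms and is unique in the non-degenerate case. Our Theorem 1 adds that the data determine the matrix being decomposed. We know of no earlier bound that is independent of the grid.

Counting the contact points of a dual certificate by complex analysis has been done for Gaussian mixtures [7, 8, 9]. Our certificate is matrix valued, and we use different tools. For large $\gamma$ we borrow the counting function of the Bethe ansatz and its integral equation [10, 11], along with a partial fraction identity from that subject [12]. For small $\gamma$ we use perturbation determinants in the manner of Gohberg and Krein [13], and an example of Kahan [14].

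## 1 The Model and Its Optimality Certificate

**Problem Formulation.** Let $Y\in\mathbb R^{n\times T}$ and $\lambda,\gamma>0$. Let $L$ be symmetric with spectrum in $[-4,0]$. The main example is the Dirichlet second difference matrix $L_n=\operatorname{tridiag}(1,-2,1)$. The model of [1] minimizes

$$F=\tfrac12\|Y-DX^\top\|_F^2+\tfrac\lambda2\sum_j\big(\|x_j\|^2+\|d_j\|^2+\gamma\|Ld_j+k_j^2d_j\|^2\big) \tag{1}$$

over the columns $d_j,x_j$ of $D,X$, the wavenumbers $k_j$, and the number of columns. We allow the empty factorization. Put

$$a=2\sqrt\gamma,\qquad H=-\sqrt\gamma\,(L+2I),\qquad t_j=\sqrt\gamma\,(k_j^2-2),\qquad A(t)=I+(H-t)^2 .$$

Then $\|H\|\le a$, and the penalty on column $j$ is $\|x_j\|^2+d_j^\top A(t_j)d_j$. We call $t_j$ the *center* of the mode. The best center is a Rayleigh quotient of $H$, so it makes no difference whether centers range over $[-a,a]$ or over $\mathbb R$.

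The optimality criterion of [1, 3] takes the following form.

**Proposition 1.** *The minimum of (1) is attained. A factorization is optimal if and only if $Z=(Y-DX^\top)/\lambda$ and $M(t)=A(t)-ZZ^\top$ satisfy*

$$M(t)\succeq0\ \text{ for all }t\in\mathbb R,\qquad M(t_j)d_j=0\ \text{ for all }j,\qquad X=Z^\top D. \tag{2}$$

*All minimizers have the same $Z$.*

Proofs are given in the supplement. Let $N(Y)$, the *number of modes*, be the least number of columns of a minimizer, and let $r(Y)=\operatorname{rank}DX^\top$. By (2), $DX^\top=DD^\top Z$ and $Y=(\lambda I+DD^\top)Z$, so

$$r(Y)=\operatorname{rank}X\le\operatorname{rank}Z=\operatorname{rank}Y .$$

Our upper bounds use $r(Y)$ and our examples control $\operatorname{rank}Y$. The conclusions therefore hold for either notion of rank.

## 2 Mode Counts with Matching Upper and Lower Bounds

We first show that the modes are well defined. For a factorization and a real number $t$, let $P_t=\sum_{j:\,t_j=t}d_jd_j^\top$.

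**Theorem 1.** *All minimizers have the same matrices $P_t$, and the ranges of these matrices are linearly independent. Thus minimizers differ only by zero columns, by column order, and by orthogonal transformations applied jointly to the columns of $D$ and $X$ that share a center. Moreover $N(Y)=\operatorname{rank}D\le n$, and $N$ is lower semicontinuous in $(Y,H)$.*

No separation or incoherence is assumed. Rotations at a fixed wavenumber, such as the free phase of a travelling wave noted in [2], are the only ambiguity.

The spatial factors are therefore independent. The temporal factors need not be, and the next result limits their redundancy.

**Theorem 2.** *For every $L$ and $Y$, the numbers $N=N(Y)$ and $r=r(Y)$ satisfy:*

1. *$N\le\frac32e^{\pi\sqrt\gamma}\,r$.*
2. *$N-r\le2e^{2\pi}e^{-\pi/(4\sqrt\gamma)}\,N$.*
3. *If $\gamma\le1/12$ and $r\ge1$, then $N<2r$.*

Each bound has a matching example for the Laplacian used in [1].

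**Theorem 3.** *Let $L=L_n$. There are absolute constants $c,C>0$ such that the following hold for all $\lambda,\gamma>0$.*

1. *For all $n\ge r\ge1$, some $Y$ of rank $r$ has*
$$N(Y)\ge c\min\Big\{e^{\pi\sqrt\gamma}\,r,\ \frac{n}{\log^{3/2}(2n/r)}\Big\}.$$
2. *If $m$ is an integer with $1\le m\le0.3\,e^{\pi\sqrt\gamma}$ and $n\ge Crm\sqrt{\gamma\log2m}$, then some $Y$ of rank $r$ has $N(Y)=mr$.*
3. *For all large $n$, some $Y$ has $N(Y)>\operatorname{rank}Y$ and $\operatorname{rank}Y\le8e^{\pi/(4\sqrt\gamma)}$.*
4. *If $\gamma>1/12$, then for each $r$ and all large $n$, some $Y$ of rank $r$ has $N(Y)\ge2r$.*

**Corollary 1.** *Let $\mathcal E(\gamma)$ be the supremum of $(N(Y)-r(Y))/r(Y)$ over all $n$, all $T$ and all $Y$ with $r(Y)\ge1$, where $L=L_n$. For every $\gamma>0$,*

$$\tfrac1{80}\exp\Big(\pi\sqrt\gamma-\frac\pi{4\sqrt\gamma}\Big)\ \le\ \mathcal E(\gamma)\ \le\ 3e^{2\pi}\exp\Big(\pi\sqrt\gamma-\frac\pi{4\sqrt\gamma}\Big).$$

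The exponential count is a feature of exact optimality. Block Gauss quadrature [16] gives nearly optimal factorizations that are much smaller.

**Proposition 2.** *For each integer $q\ge1$, some factorization with at most $q\,r(Y)$ columns has*

$$F\le\coth^2\!\Big(q\operatorname{arsinh}\frac1{4\sqrt\gamma}\Big)\min F .$$

*Hence $O\big(r(Y)(1+\sqrt\gamma)\log(2/\varepsilon)\big)$ columns achieve relative error $\varepsilon\in(0,1)$.*

## 3 Consequences & Discussions

**Reading the Number of Modes.** The transmission line experiment of [1] uses $\gamma=50$, for which $e^{\pi\sqrt\gamma}>4\cdot10^9$. Whenever $e^{\pi\sqrt\gamma}\ge n$, Theorem 3 gives rank-one data whose optimal factorization has $n^{1-o(1)}$ modes. By Theorem 1, all sufficiently close data have at least as many. The number of learned modes is therefore not, by itself, a reliable estimate of the order of the system.

**Weak Penalties.** No positive $\gamma$ makes the number of modes equal to the rank for all data. By Theorems 2(2) and 3(3), the smallest rank at which a surplus mode can appear has order $e^{\pi/(4\sqrt\gamma)}$ as $\gamma\to0$.

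**The Heisenberg Chain.** For rank-one data, the certificate is a function

$$\Phi(t)=1-\sum_g\frac{w_g}{1+(t-g)^2}\ge0,\qquad w_g\ge0, \tag{3}$$

where $g$ runs over eigenvalues of $H$. The centers are real zeros of $\Phi$. If $m$ nodes $g_j$ produce $m$ double zeros that all merge at the origin, comparing residues gives

$$\Big(\frac{g_j+\mathrm i}{g_j-\mathrm i}\Big)^{2m}=\prod_{l\ne j}\frac{g_j-g_l+2\mathrm i}{g_j-g_l-2\mathrm i}.$$

These are the Bethe equations of the Heisenberg chain with $2m$ sites. Its antiferromagnetic ground state has real roots extending to about $\frac2\pi\log m$. Equating this with $a$ explains the count $e^{\pi\sqrt\gamma}$. For four sites the roots are $\pm1/\sqrt3$, which corresponds to $\gamma=1/12$. Our proofs use no results about the chain. They must also handle nodes that are confined to the spectrum of the Laplacian.

**Cauchy Mixtures.** The sum in (3) is a multiple of a mixture of standard Cauchy densities. By Theorem 2 with diagonal $H$, a finite mixture with locations in $[-a,a]$ has at most $\frac32e^{\pi a/2}$ global maxima. By Lemma 3 below, it can have $\lfloor0.3e^{\pi a/2}\rfloor$. For Gaussian mixtures, the largest number of local maxima is only $\Theta(a^2)$ [7, 8, 9].

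**Conclusions.** Wave-informed factorization always identifies its modes, and their worst-case excess over the rank is now known up to constants for every $\gamma$. We have not determined the exact constants or removed the logarithmic gap on a fixed grid. Our examples are worst cases, and the count for typical data remains open.

## References

[1] H. V. Tetali, J. B. Harley, B. D. Haeffele. Wave-informed matrix factorization with global optimality guarantees. arXiv:2107.09144, 2021.

[2] H. V. Tetali, J. B. Harley, B. D. Haeffele. Wave physics-informed matrix factorizations. *IEEE Trans. Signal Process.*, 2024. arXiv:2312.13584.

[3] B. D. Haeffele, R. Vidal. Structured low-rank matrix factorization: global optimality, algorithms, and applications. *IEEE Trans. Pattern Anal. Mach. Intell.* 42, 2020.

[4] F. Bach. Convex relaxations of structured matrix factorizations. arXiv:1309.3117, 2013.

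[5] G. Tóth, D. Petz. Extremal properties of the variance and the quantum Fisher information. arXiv:1109.2831, 2011.

[6] S. Yu. Quantum Fisher information as the convex roof of variance. arXiv:1302.5311, 2013.

[7] A. Dytso, S. Yagli, H. V. Poor, S. Shamai. The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points. *IEEE Trans. Inf. Theory* 66, 2020.

[8] Y. Polyanskiy, Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

[9] N. Kashyap, M. Krishnapur. How many modes can a mixture of Gaussians with uniformly bounded means have? arXiv:2005.01580, 2020.

[10] H. J. de Vega, F. Woynarovich. Method for calculating finite size corrections in Bethe ansatz systems: Heisenberg chain and six-vertex model. *Nucl. Phys. B* 251, 1985.

[11] K. K. Kozlowski. On condensation properties of Bethe roots associated with the XXZ chain. arXiv:1508.05741, 2015.

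[12] G. P. Pronko, Yu. G. Stroganov. Bethe equations "on the wrong side of the equator". *J. Phys. A* 32, 1999.

[13] I. C. Gohberg, M. G. Krein. *Theory and Applications of Volterra Operators in Hilbert Space.* AMS, 1970.

[14] W. Kahan. Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$. *Proc. Amer. Math. Soc.* 39, 1973.

[15] I. Gohberg, P. Lancaster, L. Rodman. *Matrix Polynomials.* Academic Press, 1982.

[16] G. H. Golub, G. Meurant. *Matrices, Moments and Quadrature with Applications.* Princeton University Press, 2010.

## 4 Supplementary Material

For a matrix $G$, write $\operatorname{Re}G=(G+G^*)/2$ and $\operatorname{Im}G=(G-G^*)/(2\mathrm i)$. All implied constants are absolute.

### 4.1 Proofs of Optimality and Uniqueness

**Proof of Proposition 1.** The pair consisting of $DX^\top$ and the total penalty is a sum of points of a cone in $\mathbb R^{nT+1}$. By Carathéodory's theorem, $nT+1$ columns suffice. With centers in $[-a,a]$ the objective is continuous and coercive, so it has a minimizer.

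For any fixed matrix $Z$, completing squares gives

$$F=\lambda\langle Z,Y\rangle-\tfrac{\lambda^2}2\|Z\|_F^2+\tfrac12\|Y-DX^\top-\lambda Z\|_F^2+\tfrac\lambda2\sum_j\kappa_j, \tag{4}$$

where $\kappa_j=\|x_j-Z^\top d_j\|^2+d_j^\top M(t_j)d_j$. Hence (2) is sufficient.

Conversely, take $Z$ from a minimizer. Appending the column $(\varepsilon d,\varepsilon Z^\top d)$ with center $t$ changes $F$ by $\frac\lambda2\varepsilon^2d^\top M(t)d+O(\varepsilon^4)$, so $M(t)\succeq0$. Multiplying column $j$ of both factors by $\sqrt{1+\varepsilon}$ changes $F$ by $\frac\lambda2\varepsilon\kappa_j+O(\varepsilon^2)$, so $\kappa_j=0$. This proves (2). By (4), every other minimizer has residual $\lambda Z$. ∎

**Proof of Theorem 1.** We use the matrix Fejér–Riesz theorem [15, Ch. 12]: a monic matrix polynomial that is positive semidefinite on $\mathbb R$ equals $Q(t)^*Q(t)$ there, for a monic complex matrix polynomial $Q$. Thus for some $B\in\mathbb C^{n\times n}$,

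$$M(t)=(t-B^*)(t-B),\qquad\operatorname{Re}B=H,\qquad B^*B=I+H^2-ZZ^\top. \tag{5}$$

For real $t$ we have $\ker M(t)=\ker(t-B)$. These kernels are eigenspaces of one matrix, so they are linearly independent.

Now $Y-\lambda Z=\sum_tP_tZ$, and the range of $P_t$ lies in $\ker M(t)$. Therefore each $P_tZ$ is determined by $Y$. Since $P_tM(t)=0$, the matrix $P_t=(P_tZ)Z^\top A(t)^{-1}$ is determined too.

Two Gram factorizations of $P_t$ agree up to zero columns and an orthogonal matrix, and $X=Z^\top D$. Any choice of such Gram factorizations satisfies (2). Hence $N(Y)=\sum_t\operatorname{rank}P_t=\operatorname{rank}D$.

Finally, along a convergent sequence of pairs $(Y,H)$, choose minimizers with $n$ columns and centers in $[-a,a]$. They are bounded, and every limit point is a minimizer of the limiting problem. Lower semicontinuity of $N$ follows from that of the rank. ∎

### 4.2 Proofs of the Upper Bounds

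For $y>0$, define

$$p_y(t)=\frac{y}{\pi(t^2+y^2)},\qquad\vartheta_y(t)=\frac1\pi\arg(t+\mathrm iy)=\int_t^\infty p_y ,$$

and let $\vartheta_0=\mathbf 1_{t<0}$. Also put

$$\omega(t)=\tfrac2\pi\arctan e^{-\pi t/2},\qquad\sigma(t)=-\omega'(t)=\tfrac12\operatorname{sech}\tfrac{\pi t}2,\qquad R=\tfrac12\,p_1*\sigma .$$

The Fourier transforms of $p_y$, $\sigma$ and $R$ are $e^{-y|s|}$, $1/\cosh s$ and $1/(1+e^{2|s|})$. As a convolution of positive even unimodal functions, $R$ is positive, even and unimodal. Therefore

$$\|R\|_1=\tfrac12,\qquad\|R'\|_1=2R(0)=\tfrac{\log2}\pi<0.221 .$$

The operator $\mathcal Kf=f+p_2*f$ on $L^\infty$ has inverse $f\mapsto f-R*f$. For $|y|\le1$, the function $\cosh(ys)/\cosh s$ is the Fourier transform of a probability measure, namely the horizontal projection of harmonic measure of the strip $|\operatorname{Im}\zeta|<1$ seen from $\mathrm iy$. Consequently

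$$\mathcal K^{-1}(\vartheta_{1-y}+\vartheta_{1+y})\ge0\quad(|y|\le1),\qquad\mathcal K^{-1}(2\vartheta_1)=\omega. \tag{6}$$

Given real *nodes* $g_j$ and equally many *zeros* $\beta_j=b_j+\mathrm iy_j$ with $|y_j|\le1$, define the *counting function*

$$\chi(t)=\sum_j\big[\vartheta_{1-y_j}(t-b_j)+\vartheta_{1+y_j}(t-b_j)-\vartheta_2(t-g_j)\big]. \tag{7}$$

Both exponential upper bounds rest on one lemma.

**Lemma 1.** *Let $\Psi$ be a rational $s\times s$ matrix function with $\Psi(\infty)=I$. Suppose that it is holomorphic with $\operatorname{Re}\Psi\succ0$ in the upper half-plane, and that $\det\Psi(\zeta)=\prod_j(\zeta-\alpha_j)/(\zeta-\alpha_j')$ with all $\operatorname{Im}\alpha_j'\le0$. Then all $\operatorname{Im}\alpha_j\le0$. For all but finitely many real $t$, with arguments taken in $[0,\pi]$,*

$$\Big|\sum_j\big[\arg(t-\alpha_j)-\arg(t-\alpha_j')\big]\Big|\le\frac{\pi s}2 .$$

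*Proof.* In the upper half-plane the eigenvalues of $\Psi$ have positive real part, so $\det\Psi\ne0$. The sum of their principal arguments is a continuous branch of $\arg\det\Psi$, bounded by $\pi s/2$. The displayed sum, with $\zeta$ in place of $t$, is another branch. Both vanish at $\mathrm i\infty$, so they agree. Let $\zeta\to t$. ∎

**Proof of Theorem 2.** Fix a minimizer with $N$ columns. We may assume $N\ge1$. Then $r\ge1$, since $A(t_j)d_j=Zx_j$.

*Part 1.* Replace $Z$ by $ZQ$, where the $r$ orthonormal columns of $Q$ span the range of $X$. This preserves $M(t)\succeq0$ and $M(t_j)d_j=0$. Apply (5) to the new $M$. Let $\beta_j=b_j+\mathrm iy_j$ be the eigenvalues of $B$, and let $g_j$ be those of $H$. The centers $t_1,\dots,t_N$ occur among the $\beta_j$, with multiplicity.

Put $G(\zeta)=Z^\top(H-\zeta)^{-1}Z$. In the upper half-plane $\operatorname{Im}G\succeq0$. For real $t$,

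$$\operatorname{Im}G(t+\mathrm i)=Z^\top A(t)^{-1}Z\preceq I .$$

By the maximum principle, $\operatorname{Im}G\preceq I$ throughout $\operatorname{Im}\zeta\ge1$. Hence the $r\times r$ matrix

$$\Psi(\zeta)=I-Z^\top A(\zeta+\mathrm i)^{-1}Z=I+\tfrac{\mathrm i}2\big[G(\zeta+2\mathrm i)-G(\zeta)\big]$$

has $\operatorname{Re}\Psi\succeq I/2$ in the upper half-plane. Its determinant is

$$\frac{\det M(\zeta+\mathrm i)}{\det A(\zeta+\mathrm i)}=\prod_{j=1}^n\frac{(\zeta+\mathrm i-\beta_j)(\zeta+\mathrm i-\bar\beta_j)}{(\zeta-g_j)(\zeta+2\mathrm i-g_j)} .$$

Let $\nu(t)=\#\{j:g_j>t\}$. Lemma 1 shows that $|y_j|\le1$ and that $\xi=\nu-\chi$ satisfies $\|\xi\|_\infty\le r/2$. By (7),

$$\mathcal K\nu=\xi+\sum_j(\vartheta_{1-y_j}+\vartheta_{1+y_j})(\cdot-b_j).$$

Apply $\mathcal K^{-1}$, and use (6) to discard all zeros other than the centers. For almost every $t$,

$$\nu(t)\ \ge\ \sum_{j=1}^N\omega(t-t_j)+\xi(t)-(R*\xi)(t)\ \ge\ \sum_{j=1}^N\omega(t-t_j)-\frac{3r}4 .$$

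Since $\nu=0$ beyond $a$, we get $\sum_j\omega(a-t_j)\le3r/4$. Replacing $H$ by $-H$ gives the same bound for $\sum_j\omega(a+t_j)$. As $\omega$ is convex on $[0,\infty)$ and $|t_j|\le a$, averaging yields $N\omega(a)\le3r/4$. Finally $\omega(a)\ge\frac12e^{-\pi a/2}=\frac12e^{-\pi\sqrt\gamma}$.

*Part 2.* Return to the original $Z$ and its matrix $B$. The range $V$ of $D$ is invariant under $B$, because $Bd_j=t_jd_j$. In a real orthonormal basis, the restriction $B_V$ is a real diagonalizable $N\times N$ matrix with real spectrum. Write $B_V=H_V+\mathrm iJ$. Here $H_V$ is the compression of $H$, and $J$ is Hermitian with spectrum symmetric about zero.

The space $U=V\cap\ker Z^\top$ has dimension $N-r$. By (5),

$$\|Bv\|^2=\|v\|^2+\|Hv\|^2\qquad(v\in U). \tag{8}$$

The claim is trivial unless $a<1/4$ and $N>r$, so assume both. By (8), $\|Jv\|\ge(1-a)\|v\|$ on $U$. Thus the spectral projection $E$ of $J$ for $[1-a,\infty)$ has rank $s\ge(N-r)/2$.

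Work in an orthonormal basis in which $B_V$ is upper triangular. Define a Hermitian matrix by $\tilde E_{jl}=\mathrm i\operatorname{sgn}(l-j)E_{jl}$. Then $\tilde E+\mathrm iE$ is upper triangular with diagonal entries $\mathrm iE_{jj}$. The trace of $B_V(\tilde E+\mathrm iE)$ is therefore purely imaginary, which gives

$$(1-a)s\le\operatorname{tr}JE=\operatorname{tr}H_V\tilde E\le a\|\tilde E\|_* . \tag{9}$$

Apply Lemma 1 to $I+\mathrm iE(\zeta-\tilde E)^{-1}E$ on the range of $E$. Its real part is at least $I$, and its determinant is $\prod_j(\zeta+\mathrm iE_{jj})/\det(\zeta-\tilde E)$. Note that $E_{jj}\ge0$ and $\sum_jE_{jj}=s$. Let $\mu(t)$ count the eigenvalues of $\tilde E$ of modulus greater than $t$. Using the lemma at $t$ and at $-t$ gives

$$\mu(t)\le s+\frac{2s}{\pi t}\qquad\text{for almost every }t>0 .$$

We also have $\mu(t)\le N$, and $\mu(t)\le s/t^2$ because $\|\tilde E\|_F^2\le s$. Splitting the integral at $s/N$ and at $1$,

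$$\|\tilde E\|_*=\int_0^\infty\mu(t)\,dt\le3s+\frac{2s}\pi\log\frac Ns .$$

With (9), this gives $s/N\le e^{2\pi}e^{-\pi/(2a)}$, as required.

*Part 3.* We may assume $N>r$. Then $B_V\ne0$ by (8), so $\sum t_j^2>0$ and

$$\|B_V\|_F^2=2\|H_V\|_F^2-\sum_jt_j^2<2\|H_V\|_F^2 .$$

Take an orthonormal basis $v_j$ of $V$ whose first $N-r$ vectors lie in $U$. By (8),

$$N-r+\sum_{j\le N-r}\|Hv_j\|^2<2\sum_{j\le N}\|Hv_j\|^2 .$$

Hence $N-r<a^2(N+r)$. If $a^2\le1/3$, then $N<2r$. ∎

### 4.3 Proofs of the Lower Bounds

Say that a finite set $\mathcal G\subset\mathbb R$ *supports $m$ modes* if some nonnegative function (3), with nodes in $\mathcal G$, has exactly $m$ distinct real zeros. Every nonempty set supports one mode. We construct these functions from their zeros.

**Lemma 2.** *Let $g_1>\dots>g_s$ and $|\operatorname{Im}\beta_j|<1$. If the counting function satisfies $\chi(g_j)=j-\frac12$ for every $j$, then*

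$$\Phi(\zeta)=\prod_{j=1}^s\frac{(\zeta-\beta_j)(\zeta-\bar\beta_j)}{1+(\zeta-g_j)^2}$$

*has the form (3), with positive weights.*

*Proof.* The residue at $g_j+\mathrm i$ is nonzero, with argument $\pi\chi(g_j)-\pi(j-1)=\pi/2$. Write it as $\mathrm iw_j/2$ with $w_j>0$. This is also the residue of $-w_j/(1+(\zeta-g_j)^2)$. Since $\Phi$ has real coefficients and $\Phi(\infty)=1$, its partial fraction expansion is (3). Nonnegativity on $\mathbb R$ is clear from the product. ∎

The next lemma solves these equations with nodes on a prescribed grid. Each ideal node is replaced by its two grid neighbors, together with one nonreal zero that nearly cancels the extra pole.

**Lemma 3.** *There is an absolute $c_0>0$ with the following property. Let the finite set $\mathcal G\subset[-a,a]$ meet every closed subinterval of $[-a,a]$ of length $\delta$. Let $t_1>\dots>t_m$ have consecutive gaps at most $1$. Put $\Omega(t)=\sum_j\omega(t-t_j)$, and let $\rho\ge\max\{1,\|\Omega'\|_\infty\}$. If*

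$$\sum_j\omega(a-t_j)\le\tfrac15,\qquad\sum_j\omega(a+t_j)\le\tfrac15,\qquad\rho\delta\sqrt{\log2m}\le c_0,$$

*then some nonnegative function (3) with nodes in $\mathcal G$ has real zero set $\{t_1,\dots,t_m\}$.*

*Proof.* Take $c_0$ small enough that $\rho\delta\le1/300$.

*Step 1: windows.* The interval $W=\{t:0.2\le\Omega(t)\le m-0.2\}$ lies in $[-a,a]$. On it we have $\Omega'\le-0.2$. Outside $[t_m,t_1]$, this follows from

$$\sigma=\tfrac12\sin\pi\omega\ge\min\{\omega,1-\omega\}.$$

Inside $[t_m,t_1]$, it follows from $\sigma(1/2)>0.2$.

The intervals $W_j=\{t:|\Omega(t)-j+\frac12|\le0.3\}$, for $1\le j\le m$, lie in $W$ and are ordered from right to left. They satisfy

$$\operatorname{dist}(W_j,W_l)\ge0.4\,|j-l|/\rho. \tag{10}$$

*Step 2: a map.* Let $\mathcal C$ consist of the pairs of real functions $(\xi,\phi)$ such that:

- $\xi\in L^\infty(\mathbb R)$ and $\|\xi\|_\infty\le0.52$;
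- $\phi$ is defined on $\bigcup_jW_j$, satisfies $|\phi|\le0.01$, and has difference quotients in $[-\rho,0.01]$ on each $W_j$.

This set is convex. It is compact and metrizable for the weak-\* topology in $\xi$ and the uniform topology in $\phi$.

Given $(\xi,\phi)\in\mathcal C$, put $u=\Omega-R*\xi$. Then $|u-\Omega|\le0.26$ and $|u'-\Omega'|\le0.12$, so $u$ decreases on $W$. On $W_j$, consider

$$f_j=u+\phi-j+\tfrac12 .$$

Its difference quotients lie in $[-3\rho,-0.07]$. It is at least $0.03$ at the left endpoint and at most $-0.03$ at the right endpoint. It therefore has a unique zero, at distance more than $\delta$ from both endpoints.

If this zero belongs to $\mathcal G$, call it $\tau_j$. Otherwise call $j$ *split*, and let $g_j^-<g_j^+$ be the two grid neighbors of the zero. They lie in $W_j$ at distance at most $\delta$, and $|f_j|\le0.01$ between them. Erect the triangle on $[g_j^-,g_j^+]$ whose angles at $g_j^\pm$ are $\pi|f_j(g_j^\pm)|$. Its apex $b_j+\mathrm i\eta_j$ satisfies $g_j^-<b_j<g_j^+$, $0<\eta_j\le10\rho\delta^2<1$, and

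$$f_j(g_j^+)+\vartheta_{\eta_j}(g_j^+-b_j)=0,\qquad f_j(g_j^-)+\vartheta_{\eta_j}(g_j^--b_j)=1. \tag{11}$$

In this case set $\tau_j=g_j^-+g_j^+-b_j$.

Let $\nu_\tau(t)=\#\{j:\tau_j>t\}$. Define $\xi^+=\nu_\tau-u$, and for $t\in W_j$ define

$$\begin{aligned}\phi^+(t)={}&\sum_{l\ne j\text{ split}}(\vartheta_{\eta_l}-\vartheta_0)(t-b_l)\\&+\sum_{l\text{ split}}\big[\vartheta_{2-\eta_l}(t-b_l)+\vartheta_2(t-\tau_l)-\vartheta_2(t-g_l^-)-\vartheta_2(t-g_l^+)\big].\end{aligned}$$

*Step 3: the map preserves $\mathcal C$.* We have $|u(\tau_j)-j+\frac12|\le0.02$. Since $u$ decreases on $W$, this gives $|\xi^+|\le0.52$ between $\tau_m$ and $\tau_1$. To the right of $\tau_1$ we have $-0.26\le u\le0.52$, where the upper bound uses monotonicity within $W$ and $\Omega\le0.2$ beyond it. The region to the left of $\tau_m$ is symmetric.

A term in the first sum of $\phi^+$ has modulus at most $\eta_l/|t-b_l|$, and its derivative lies in $[-\eta_l/(t-b_l)^2,0]$. By (10), this sum is $O(\rho^2\delta^2\log2m)$. Its derivative is nonpositive and is $O(\rho^3\delta^2)$.

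For the second sum, use $b_l+\tau_l=g_l^-+g_l^+$ and Taylor's formula. Each bracket and its derivative are

$$O\Big(\frac{\eta_l+\delta^2}{1+|t-b_l|}\Big).$$

So this sum and its derivative are $O(\rho^2\delta^2\log2m)$. For small $c_0$, it follows that $(\xi^+,\phi^+)\in\mathcal C$.

*Step 4: continuity.* Weak-\* convergence of $\xi$ gives bounded, locally uniform convergence of $u$, and hence uniform convergence of each $f_j$. Only the case in which the limiting zero is a grid point $g$ needs checking. For nearby split configurations, the triangle has $g$ as a vertex. The angle at $g$ tends to zero, while the other base angle stays bounded below. The apex therefore approaches the other base vertex, and $\tau_j\to g$. The terms of $\phi^+$ indexed by this $j$ tend uniformly to zero.

Thus the map is continuous. By the Schauder–Tychonoff theorem, it has a fixed point.

*Step 5: the certificate.* At the fixed point, $\nu_\tau=\Omega+\mathcal K^{-1}\xi$. Apply $\mathcal K$, and use (6) and $u=\nu_\tau-\xi$, to obtain

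$$u(t)=\sum_j\big[2\vartheta_1(t-t_j)-\vartheta_2(t-\tau_j)\big].$$

This holds everywhere, since both sides are continuous.

Take as nodes the $\tau_j$ for unsplit $j$, and both $g_j^\pm$ for split $j$. Take as zeros all the $t_j$, together with $b_j+\mathrm i(1-\eta_j)$ for split $j$. Let $s_j$ be the number of split indices less than $j$. On $W_j$, the counting function (7) equals

$$\chi(t)=u(t)+\phi(t)+s_j+\vartheta_{\eta_j}(t-b_j),$$

with the last term omitted if $j$ is unsplit.

By (11), $\chi(g_j^+)=j+s_j-\frac12$ and $\chi(g_j^-)=j+s_j+\frac12$. These two nodes have positions $j+s_j$ and $j+s_j+1$ in decreasing order. An unsplit node has position $j+s_j$ and value $j+s_j-\frac12$. Lemma 2 now applies. ∎

**Lemma 4.** *There is an absolute $\Delta$ such that any $m$ points at mutual distances at least $\Delta$ support $m$ modes.*

*Proof.* Let the points be $g_1>\dots>g_m$, and take real zeros $\beta_j\in[g_j-1,g_j+1]$. For $l\ne j$,

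$$2\vartheta_1(g_j-\beta_l)-\vartheta_2(g_j-g_l)=\vartheta_0(g_j-g_l)+O(|g_j-g_l|^{-2}).$$

Therefore

$$\chi(g_j)-j+\tfrac12=2\vartheta_1(g_j-\beta_j)-1+O(\Delta^{-2}).$$

At $\beta_j=g_j\pm1$ this equals $\pm\frac12+O(\Delta^{-2})$. For large $\Delta$, the Poincaré–Miranda theorem gives a common zero of these $m$ functions, and the $\beta_j$ are distinct. Apply Lemma 2. ∎

**Proof of Theorem 3.** For $L=L_n$, the eigenvalues of $H$ are $a\cos(\pi j/(n+1))$, $1\le j\le n$. Divide them into $r$ classes according to $j$ modulo $r$. Each class meets every closed subinterval of $[-a,a]$ of length $\delta=\pi ar/n$.

Suppose that each class supports $m$ modes. For each class form $z=\sum_g\sqrt{w_g}\,v_g$, where $v_g$ is the unit eigenvector for $g$. Let $Z$ have these $r$ columns. Then $M(t)$ is block diagonal and positive semidefinite. Each block has a one-dimensional kernel at each of its $m$ zeros.

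Put these kernel vectors into $D$, and set $X=Z^\top D$ and $Y=(\lambda I+DD^\top)Z$. Proposition 1 and Theorem 1 give $\operatorname{rank}Y=r$ and $N(Y)=mr$.

*Part 2.* We have $m\omega(a)\le0.6/\pi<1/5$. Apply Lemma 3 with $\rho=m$ and distinct centers sufficiently close to zero. Its last hypothesis holds with $C=2\pi/c_0$.

*Part 1.* Put $n'=n/r$, $\ell=\log2n'$ and $c_1=\min\{0.3,c_0/(4\pi)\}$. There are three cases.

If $a\le4\ell$, apply Part 2 with $m=\lfloor c_1\min\{e^{\pi a/2},n'\ell^{-3/2}\}\rfloor$. If this integer is zero, use one mode per class.

Otherwise put $m=\lfloor c_1n'\ell^{-1/2}\rfloor$. If $4\ell<a\le m$, take $m$ centers in $[-a/2,a/2]$ with spacing $a/m$. Unimodality of $\sigma$ gives $\|\Omega'\|_\infty\le m/a+\frac12$, so we may take $\rho=2m/a$. Lemma 3 applies because

$$m\,\omega(a/2)\le n'(2n')^{-\pi}<\tfrac15,\qquad\rho\delta\sqrt{\log2m}\le2\pi c_1 .$$

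Finally, if $a>\max\{4\ell,m\}$, then $a\ge c_1n'\ell^{-1/2}/2$. Each class contains $\max\{1,\lfloor2a/(\Delta+\delta)\rfloor\}$ points at mutual distances at least $\Delta$. This number is at least a constant times $\min\{a,n'\}$, and Lemma 4 applies.

In every case, each class supports at least $c\min\{e^{\pi a/2},n'\ell^{-3/2}\}$ modes.

*Parts 3 and 4.* Suppose that a real strictly upper triangular $s\times s$ matrix $B_0$, with $H_0=\operatorname{Re}B_0$, satisfies

$$\lambda_{\max}(B_0^*B_0-H_0^2)>\|H_0\|^2/a^2. \tag{12}$$

Add small distinct real diagonal entries and rescale. This gives a real matrix $B$ with $s$ distinct real eigenvalues, such that $H'=\operatorname{Re}B$ satisfies $\|H'\|<a$ and $\lambda_{\max}(B^\top B-H'^2)=1$.

Write $I+H'^2-B^\top B=ZZ^\top$. Then $\operatorname{rank}Z<s$, and (5) holds for $H'$. Taking the eigenvectors of $B$ as the columns of $D$ gives data $Y'=(\lambda I+DD^\top)Z$ of rank less than $s$ with $s$ modes.

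To transfer this example to $L_n$, choose $s$ distinct eigenvalues of $H$ that converge to those of $H'$ as $n\to\infty$. There are then isometries $Q_n$ onto $H$-invariant subspaces with $Q_n^\top HQ_n\to H'$. By lower semicontinuity, $Y'$ has $s$ modes for $Q_n^\top HQ_n$ when $n$ is large. Conditions (2) are preserved under $Q_n$, so $Q_nY'$ has $s$ modes for $L_n$. The same argument applies to direct sums.

For Part 4, take $B_0=\begin{pmatrix}0&2\\0&0\end{pmatrix}$. Condition (12) reads $3>1/a^2$, which is $\gamma>1/12$. The example has rank one and two modes. Use $r$ copies.

For Part 3, take the Hermitian $q\times q$ matrices with zero diagonals and off-diagonal entries

$$(H_0)_{jl}=\frac{\mathrm i}{l-j},\qquad(J_0)_{jl}=\frac1{|l-j|},$$

as in [14]. Then $B_0=H_0+\mathrm iJ_0$ is strictly upper triangular. Hilbert's inequality gives $\|H_0\|\le\pi$, and the constant vector gives $\lambda_{\max}(J_0)\ge2\log q-2$. Moreover,

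$$B_0^*B_0-H_0^2=J_0^2+\mathrm i(H_0J_0-J_0H_0),$$

and the quadratic form of the commutator vanishes on every eigenvector of $J_0$. Thus (12) holds for $q=\lfloor e^{1+\pi/(2a)}\rfloor+1$.

Replacing each complex entry by its real $2\times2$ block preserves triangularity and (12). The resulting size is $s=2q\le8e^{\pi/(4\sqrt\gamma)}$. ∎

**Proof of Corollary 1.** Substituting Theorem 2(1) into Theorem 2(2) gives the upper bound. For the lower bound, put $x=e^{\pi\sqrt\gamma}$. If $x\ge10$, Theorem 3(2) gives $\mathcal E\ge0.3x-2\ge x/10$. If $x\le10$, Theorem 3(3) gives

$$\mathcal E\ge\tfrac18e^{-\pi/(4\sqrt\gamma)}\ge\tfrac x{80}e^{-\pi/(4\sqrt\gamma)} .\qquad∎$$

### 4.4 Proof of the Compression Bound

**Proof of Proposition 2.** Let $\Theta=\operatorname{diag}(t_j)$ and $\psi_g(t)=1/(1+(t-g)^2)$. In an eigenbasis of $H$, minimizing over $D$ is a separate ridge regression for each row. Write $Y_g^\top$ for the row of the data belonging to the eigenvalue $g$, counted with multiplicity. Then

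$$\min_DF=\tfrac\lambda2\Big[\|X\|_F^2+\sum_gY_g^\top\big(\lambda I+X\psi_g(\Theta)X^\top\big)^{-1}Y_g\Big]. \tag{13}$$

Take $X$ and $\Theta$ from a minimizer. The columns of $\Theta^lX^\top$, for $0\le l<q$, span a space of dimension at most $q\,r(Y)$. Choose an orthonormal basis $Q$ of this space such that $\Theta'=Q^\top\Theta Q$ is diagonal, and put $X'=XQ$.

The new centers lie in $[-a,a]$, and $\|X'\|_F=\|X\|_F$. Since $Q\Theta'^lX'^\top=\Theta^lX^\top$ for $l<q$, we have

$$X'f(\Theta')X'^\top=Xf(\Theta)X^\top\qquad\text{for every polynomial }f\text{ of degree at most }2q-2 .$$

Let $\mathsf T_q$ be the Chebyshev polynomial of degree $q$, and put

$$\varepsilon=\frac1{\mathsf T_q(1+1/(2a^2))}=\operatorname{sech}\Big(2q\operatorname{arsinh}\frac1{2a}\Big),\qquad f_g(t)=\psi_g(t)\Big[1-\varepsilon\,\mathsf T_q\Big(1-\frac{(t-g)^2}{2a^2}\Big)\Big].$$

The bracket vanishes at $t=g\pm\mathrm i$, so $f_g$ is a polynomial of degree $2q-2$. On $[-a,a]$ it lies between $(1-\varepsilon)\psi_g$ and $(1+\varepsilon)\psi_g$. Hence

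$$X'\psi_g(\Theta')X'^\top\succeq\frac{1-\varepsilon}{1+\varepsilon}\,X\psi_g(\Theta)X^\top .$$

By (13), the objective increases by a factor of at most

$$\frac{1+\varepsilon}{1-\varepsilon}=\coth^2\!\Big(q\operatorname{arsinh}\frac1{4\sqrt\gamma}\Big).\qquad∎$$
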